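# Polynomial Populations Suffice for Stable Population-Based Algorithms on Finite Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for population-based methods often assume that the population stays diverse, or replace it by an infinite population. We give a general condition under which this is justified. Consider any method on a finite search space $S$ that builds each new point from at most $k$ randomly chosen members and runs for $T$ iterations. We prove a large deviation bound that compares the method with its infinite population model in total variation. Its error term depends on $S$ only through $\ln|S|$. If the model reaches a target set whenever it is perturbed by at most $\delta$ per iteration, then $(4kT\delta^{-2}\ln|S|)^2$ members reach that set with high probability. Neither this stability condition nor the dependence on $\ln|S|$ can be dropped. As applications, we obtain polynomial bounds for two attraction–repulsion methods under conductance and size conditions on the sublevel sets, with no assumption on the populations generated. The conditions hold for discretized convex programs and for some problems on finite groups.

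**Key words:** population-based algorithm, infinite population model, premature convergence, attraction–repulsion, pure adaptive search

## 1. Introduction

A population-based method obtains its search directions from its own members. It can therefore adapt to the objective function, but it stops exploring if the members become too much alike.

This difficulty is explicit in the work of Birbil, Fang and Sheu [3] on the electromagnetism-like method. They chose to generate exploration by attraction and repulsion rather than by Gaussian noise. Their convergence argument then assumes that the population has full rank at every iteration. This is a hypothesis about the run of the algorithm, and it cannot be checked in advance. They also suggest that their construction should apply to other population-based methods, and they name general constraints and discrete problems as further goals. This raises a general question: when does an analysis that presupposes a diverse population hold for an actual population of moderate size?

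Complete diversity corresponds to the *infinite population model*, in which the members that interact are independent samples from one distribution. Finite populations approach this model as their size $m$ grows [17]. The general quantitative arguments known to us require an exponential population. Estimating the whole distribution takes about $|S|$ members, and keeping all ancestors of a point distinct takes about $k^{2T}$.

Better bounds are known for special operators, such as crossover without selection [18]. They are also known under hypotheses imposed on the finite populations themselves, as in level-based analysis [8] and in concentration bounds for mean field particle systems [10]. For recent finite-population results see [5, 15]. Hypotheses of this kind are hard to meet for attraction–repulsion moves, because a collapsed population never moves again. Some hypothesis is to be expected, since simulating the infinite model is PSPACE-complete in general [1].

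We show that stability of the infinite model alone is enough. Theorem 1 is a large deviation bound for arbitrary operators, with an error term polynomial in $k$, $T$ and $\ln|S|$. Theorem 2 deduces that a population of polynomial size reaches every target that the model reaches in spite of small perturbations. Theorems 3 and 4 apply the bound to two attraction–repulsion methods. For the first of them, diversity of the population becomes a conclusion.

The proof uses two known ideas. One is that conditioning on an event of moderate probability changes few of many independent variables [9, 20]. The other is that observing a few random members makes the rest nearly independent in small groups [16, 19]. The closest uses of the second idea that we know concern static mean field approximations [13] and a single round of corrupted sampling [4]. Here one set of observations serves all iterations of a run at once, so the errors add instead of multiplying.

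Our results concern finite spaces, which include boxes represented with a fixed word length, and methods in which a member interacts with few others. They do not cover the all-pairs force of [3]. The exponents in the applications are large.

Sections 2 and 3 describe the methods and the stability condition. Section 4 proves the general results, Section 5 contains the applications, and Section 6 concludes.

## 2. Review of Population-Based Methods

Let $S$ be a finite set with at least two points, and put $b=\ln|S|$. For $n$ variables of $w$ bits each, $b=nw\ln2$. A *law* is a probability distribution, and
$$\|\rho-\sigma\|=\max_U|\rho(U)-\sigma(U)|$$
is the total variation distance. The empirical law of a population $X\in S^m$ is written $\hat X$.

### 2.1. THE INFINITE POPULATION MODEL

A method is specified by an initial law $\mu$ and by kernels $V_1,\dots,V_T$. Here $V_t(\cdot\mid y_1,\dots,y_k)$ is the law of the point produced from $k$ parents at iteration $t$. It may depend on the objective function in any way. Define
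$$\Phi_t(\rho)=\sum_{y_1,\dots,y_k\in S}\rho(y_1)\cdots\rho(y_k)\,V_t(\cdot\mid y_1,\dots,y_k),\tag{1}$$
and let $\Phi_0$ be the constant map with value $\mu$. The infinite population model is the recursion $\rho_t=\Phi_t(\rho_{t-1})$.

### 2.2. THE FINITE POPULATION

ALGORITHM 1. General scheme

```
for t = 0 to T do
    Z_t ← Reproduce()
    X_t ← Adjust(Z_t)
end for
```

We require two properties of the populations $Z_t,X_t\in S^m$.

**(A1)** Given all earlier populations, the members of $Z_t$ are independent. The average of their conditional laws is $\Phi_t(\hat X_{t-1})$, which means $\mu$ when $t=0$.

**(A2)** $X_t$ is obtained from $Z_t$ by changing at most $\gamma m$ members. The changes may be random, and may depend on $Z_t$ and on the past.

Property (A1) holds if each new point draws its parents uniformly with replacement. It also holds if the $i$th new point has the $i$th old point as its first parent and draws the others in that way. Thus it covers tournament selection, crossover, mutation, difference moves, forces exerted by sampled partners, and acceptance tests.

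Property (A2) allows special treatment of a few members, such as a retained best point or a perturbed point. When $\gamma=0$ we call the method *unadjusted*.

## 3. Stability of the Model

### 3.1. PREMATURE CONVERGENCE

Success of the model does not imply success of a moderate population. Let $S=\{0,1\}^n$, let $\mu$ be uniform, and let each new point be the better of two parents. If the minimizer is unique, the model gives it mass $1-(1-2^{-n})^{2^n}>1/2$ after $n$ iterations. An unadjusted population finds it with probability at most $m2^{-n}$.

In this example the model depends on a mass of $2^{-n}$, and it fails if that mass is removed. We therefore ask that the model tolerate small perturbations.

### 3.2. PERTURBED TRAJECTORIES

A *trajectory* is any sequence of laws $\boldsymbol\rho=(\rho_0,\dots,\rho_T)$ on $S$. Its *defects* and its *cost* are
$$d_t(\boldsymbol\rho)=\|\rho_t-\Phi_t(\rho_{t-1})\|,\qquad I_\gamma(\boldsymbol\rho)=\sum_{t=0}^T\big(d_t(\boldsymbol\rho)-\gamma\big)_+^2 .\tag{2}$$
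The *margin* of a target set $B\subsetneq S$ is
$$\delta(B)=\min\Big\{\max_t d_t(\boldsymbol\rho):\ \rho_0(B)=\dots=\rho_T(B)=0\Big\}.\tag{3}$$
It is the least perturbation per iteration that can keep the model out of $B$. It does not involve $m$.

The empirical laws of a run need not have small defects. If $\mu$ is uniform, then already $\|\hat X_0-\mu\|\ge1-m/|S|$. We will instead obtain trajectories with small defects as conditional averages of the empirical laws.

## 4. Convergence Results for Finite Populations

### 4.1. NOTATION

Let $H$ denote entropy and $D$ relative entropy, both with natural logarithms. We use the chain rule, the joint convexity of $D$, and Pinsker's inequality $2\|\rho-\sigma\|^2\le D(\rho\,\|\,\sigma)$. We also use that the relative entropy of a joint law with respect to a product law is at least the sum of the relative entropies of the marginals.

The *run* is the sequence $(Z_0,X_0,\dots,Z_T,X_T)$. For the analysis only, we enlarge the probability space. Given the run, draw independent *probes* $Y_t^j$ with law $\hat X_t$, for $0\le t<T$ and $j\ge1$. Put
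$$G_r=(Y_t^j:\ 0\le t<T,\ 1\le j\le r).$$
The variable $G_r$ takes at most $e^{rTb}$ values.

### 4.2. THE LARGE DEVIATION BOUND

The first lemma says that conditioning has little effect on a typical act of reproduction.

**LEMMA 1.** *For every event $F$ of positive probability in the enlarged space,*
$$\sum_{t=0}^T\big\|\mathbb E[\hat Z_t\mid F]-\mathbb E[\Phi_t(\hat X_{t-1})\mid F]\big\|^2\le\frac{1}{2m}\ln\frac1{P(F)} .$$

*Proof.* Let $R_0$ be the law of the run and $R$ its law given $F$. Since $R\le R_0/P(F)$, we have $D(R\,\|\,R_0)\le\ln(1/P(F))$.

Let $\pi_t^i$ and $\tilde\pi_t^i$ be the conditional laws of the $i$th member of $Z_t$, given the earlier populations, under $R_0$ and $R$ respectively. Apply the chain rule and discard the nonnegative terms that belong to the $X_t$. By (A1), the conditional law of $Z_t$ under $R_0$ is a product. Hence
$$D(R\,\|\,R_0)\ \ge\ \sum_t\sum_{i=1}^m\mathbb E_R\,D(\tilde\pi_t^i\,\|\,\pi_t^i)\ \ge\ m\sum_tD\big(\mathbb E_R\hat Z_t\,\big\|\,\mathbb E_R\Phi_t(\hat X_{t-1})\big),$$
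where the second step is joint convexity. Pinsker's inequality gives the claim. □

The second lemma says that a few probes make the parents nearly independent, in all iterations together.

**LEMMA 2.** *Let $E$ be an event of positive probability determined by the run, and let $\mathbb E'$ denote expectation given $E$. For every integer $s\ge1$ there is an $r\in\{0,\dots,s-1\}$ such that*
$$\sum_{t=0}^{T-1}\mathbb E'\,\big\|\mathbb E'[\hat X_t^{\otimes k}\mid G_r]-\mathbb E'[\hat X_t\mid G_r]^{\otimes k}\big\|^2\le\frac{k^2Tb}{4s}.$$

*Proof.* All entropies are computed given $E$. The vectors $(Y_t^j)_{t<T}$, $j\ge1$, remain independent and identically distributed given the run. Put $h_t(r)=H(Y_t^{r+1}\mid G_r)\in[0,b]$.

Given $G_r$, the tuple $(Y_t^{r+1},\dots,Y_t^{r+k})$ has law $\mathbb E'[\hat X_t^{\otimes k}\mid G_r]$, and each of its entries has law $\mathbb E'[\hat X_t\mid G_r]$. Let $\Delta_t(r)$ be the expected relative entropy of this joint law with respect to the product of its marginals. Then
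$$\Delta_t(r)=\sum_{j=1}^{k-1}\Big[h_t(r)-H\big(Y_t^{r+j+1}\mid G_r,Y_t^{r+1},\dots,Y_t^{r+j}\big)\Big]\le\sum_{j=1}^{k-1}\big[h_t(r)-h_t(r+j)\big],$$
because conditioning on all of $G_{r+j}$ can only lower the entropy.

For fixed $j$, the sum of $h_t(r)-h_t(r+j)$ over $0\le r<s$ telescopes and is at most $jb$. Therefore $\sum_{r<s}\sum_t\Delta_t(r)\le k^2Tb/2$. Choose the $r$ with the smallest inner sum and apply Pinsker's inequality. □

We can now prove the main result.

**THEOREM 1.** *Assume* (A1) *and* (A2). *For every convex set $\Gamma$ of trajectories,*
$$P\{(\hat X_0,\dots,\hat X_T)\in\Gamma\}\ \le\ \exp\Big(-m\inf_{\boldsymbol\rho\in\Gamma}I_\gamma(\boldsymbol\rho)+2kTb\sqrt m\Big).\tag{4}$$

*Proof.* Call the event $E$, and suppose that $p=P(E)>0$. Take $s=\lceil k\sqrt m\rceil$, choose $r$ by Lemma 2, and write $G=G_r$. Define
$$\rho_t=\mathbb E'[\hat X_t\mid G],\qquad 0\le t\le T.$$
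For each value of $G$, this trajectory is a finite convex combination of members of $\Gamma$. So it lies in $\Gamma$.

By (A2), $\|\rho_t-\mathbb E'[\hat Z_t\mid G]\|\le\gamma$. Hence $d_t(\boldsymbol\rho)\le\gamma+a_t+c_t$, where
$$a_t=\big\|\mathbb E'[\hat Z_t\mid G]-\mathbb E'[\Phi_t(\hat X_{t-1})\mid G]\big\|,\qquad c_t=\big\|\mathbb E'[\Phi_t(\hat X_{t-1})\mid G]-\Phi_t(\rho_{t-1})\big\|.$$
Apply Lemma 1 to each event $E\cap\{G=g\}$ and average over $g$. With $H(G)$ computed given $E$, this yields
$$\mathbb E'\sum_ta_t^2\le\frac{\ln(1/p)+H(G)}{2m}\le\frac{\ln(1/p)+kTb\sqrt m}{2m}.$$

Next, $c_0=0$. For $t\ge1$, the two laws in $c_t$ are the images under $V_t$ of $\mathbb E'[\hat X_{t-1}^{\otimes k}\mid G]$ and $\rho_{t-1}^{\otimes k}$. A kernel does not increase total variation distance, so Lemma 2 gives
$$\mathbb E'\sum_tc_t^2\le \frac{kTb}{4\sqrt m}.$$
Since $(a_t+c_t)^2\le2a_t^2+2c_t^2$,
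$$\inf_\Gamma I_\gamma\ \le\ \mathbb E' I_\gamma(\boldsymbol\rho)\ \le\ \frac{\ln(1/p)}m+\frac{3kTb}{2\sqrt m}.$$
Rearranging proves (4). □

*Remark (shared information).* Suppose that an unadjusted method chooses $V_t$ by inspecting the past, for example through the best point or a quantile. A run that leads to a given sequence of kernels has the same probability as it would have if that sequence were prescribed. We may therefore apply (4) to each possible sequence and add the bounds. We may also include in $\Gamma$ any linear inequalities on the empirical laws that the choice of the sequence implies.

### 4.3. REACHING A TARGET

We say that a run *misses* $B$ if no $X_t$ has a member in $B$.

**THEOREM 2.** *Assume* (A1) *and* (A2), *and let $B\subsetneq S$.*

(a) *Suppose that $\delta(B)\ge\gamma+\delta$ with $\delta>0$, and that $m\ge(4kTb/\delta^2)^2$. Then, whatever the adjustments are, the run misses $B$ with probability at most $e^{-m\delta^2/2}$.*

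(b) *If $\delta(B)<\gamma$, there are adjustments for which the probability of missing $B$ tends to one as $m\to\infty$.*

*Proof.* (a) The trajectories with $\rho_t(B)=0$ for all $t$ form a convex set, and $I_\gamma\ge\delta^2$ on it. The condition on $m$ gives $2kTb\sqrt m\le m\delta^2/2$. Apply (4).

(b) Let $\boldsymbol\rho$ attain the minimum in (3). Choose empirical laws $\rho_t^m$ of $m$ points outside $B$ with $\rho_t^m\to\rho_t$. Whenever $\|\hat Z_t-\rho_t^m\|\le\gamma$, adjust the population so that $\hat X_t=\rho_t^m$.

If this was possible at all earlier times, then (A1), Chebyshev's inequality and the continuity of $\Phi_t$ show that $\|\hat Z_t-\rho^m_t\|$ tends in probability to $d_t(\boldsymbol\rho)<\gamma$. Induction on $t$ finishes the proof. □

Theorem 2 has a consequence that does not mention the model. Suppose that a method meets $B$ with probability at least $1/2$ for all sufficiently large $m$, even when an adversary replaces a fraction $\delta$ of each generation. By (b), $\delta(B)\ge\delta$. By (a), the unadjusted method then succeeds with high probability as soon as $m\ge(4kTb/\delta^2)^2$.

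### 4.4. CONSIDERATIONS ON THE POPULATION SIZE

Section 3.1 shows that a stability condition is needed. The dependence on $b$ is also needed.

**PROPOSITION 1.** *For every $T\ge2$ there are a method with $k=2$ and $b=2^T(T+2)\ln2$, and a target $B$ with $\delta(B)\ge1/(8T^2)$, such that every unadjusted run with $m<2^{T-1}$ misses $B$.*

*Proof.* Let $S$ consist of the words of length $2^T$ over $N=2^{T+2}$ letters, and let $\mu$ be uniform on the constant words. The kernel $V_t$ concatenates the prefixes of length $2^{t-1}$ of its two parents and extends the result periodically. Let $B$ be the set of words with at least $2^{T-1}$ distinct letters. An unadjusted run contains at most $m$ distinct letters, which proves the last assertion.

Now take a trajectory whose defects are at most $\delta=1/(8T^2)$. Draw a word from $\rho_t$ and consider its prefix of length $2^t$. Let $p_i$ be the probability that the prefix contains the letter $i$, and put $v_t=2^{-t}\sum_ip_i$. Let $\pi_t$ be the law of the letter at a uniformly chosen position of the prefix.

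The kernel $V_{t+1}$ preserves this law, so $\pi_t$ is within $(t+1)\delta$ of uniform. The letters with $\pi_t(i)>2/N$ therefore have total $\pi_t$-mass at most $2(t+1)\delta$. Since $p_i\le\min\{1,2^t\pi_t(i)\}$,
$$v_{t+1}\ \ge\ v_t-2^{-t-1}\sum_ip_i^2-\delta\ \ge\ v_t-(t+2)\delta-2^t/N.$$
As $v_0=1$, summation gives $v_T\ge1/2$. Hence $\rho_T(B)>0$. □

In this example $T$ and $1/\delta(B)$ are at most polylogarithmic in $b$, while $m$ must be at least of order $b/\ln b$.

## 5. Attraction–Repulsion Methods

Let $f:S\to\mathbb R$. A *sublevel set* is a nonempty set of the form $\{f\le c\}$. Write $u_A$ for the uniform law on $A$. In this section $\mu=u_S$ and $\gamma=0$.

A *move* with $\kappa\ge1$ partners is a family of stochastic matrices $Q(x,x'\mid\mathbf y)$, indexed by $\mathbf y\in S^\kappa$. We require each matrix to be symmetric and to have diagonal entries at least $1/2$. Examples are given in Sections 5.3 and 5.4. Let $Q_\rho$ be the average of these matrices over independent partners with law $\rho$.

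For $0<\phi\le1/2$, we say that a set $A$ *has conductance* $\phi$ if
$$\sum_{x\in U}Q_{u_A}(x,A\setminus U)\ge\phi|U|\qquad\text{for all }U\subset A\text{ with }|U|\le|A|/2.\tag{5}$$
This is the condition one would check if the partners were guaranteed to be uniform on $A$. In the algorithms below, they are drawn with replacement from the actual population, and all members are updated simultaneously.

### 5.1. REALIZING PURE ADAPTIVE SEARCH

Pure adaptive search [24] is an ideal method that samples uniformly from ever smaller sublevel sets. Algorithm 2 is a standard way to imitate it, in the manner of nested sampling [22].

ALGORITHM 2. Search with selection

```
draw m independent uniform points;  A_0 ← S
for j = 1 to J do
    A_j ← the smallest sublevel set that holds at least αm members
    replace each member by the first of ℓ randomly drawn members
        that lies in A_j (by the last one, if none does)
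    repeat L times:
        each member in A_j draws κ partners, proposes a point by Q,
        and moves there if that point lies in A_j
end for
```

Let $B\ne S$ be a sublevel set, and let $0<\alpha\le1/8$. We use the parameters
$$J=\Big\lceil\log_2\frac{|S|}{|B|}\Big\rceil,\qquad \tau=\Big\lceil\frac{b+3}{\phi^2}\Big\rceil,\qquad \eta=\frac{\alpha}{16\kappa\tau},\qquad \ell=\Big\lceil\frac1\alpha\ln\frac4\eta\Big\rceil,$$
$$L=\tau\lceil\log_2(2/\alpha)\rceil,\qquad k=\max\{\kappa+1,\ell\},\qquad a=\frac{\eta^2}{16(L+1)}.$$
Selection counts as one iteration, so stage $j$ ends at time $t_j=j(L+1)$.

**LEMMA 3.** *Prescribe sets $S=A_0\supseteq A_1\supseteq\dots\supseteq A_j$ that have conductance $\phi$. If a trajectory satisfies $I_0(\boldsymbol\rho)\le a$ and $\rho_{t_{i-1}}(A_i)\ge\alpha$ for $1\le i\le j$, then $\|\rho_{t_j}-u_{A_j}\|\le\eta$.*

*Proof.* By the Cauchy–Schwarz inequality, any $L+1$ defects have sum at most $\eta/4$. In particular $\|\rho_0-u_S\|\le\eta$. Assume the conclusion at time $t=t_{i-1}$, and write $A=A_i$ and $u=u_A$.

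Let $P_\rho$ be $Q_\rho$ with all moves that start or end outside $A$ rejected. For every $\rho$, this matrix preserves $u$. By the conductance bound for lazy reversible chains [21], for every $x\in A$,
$$\|P_u^\tau(x,\cdot)-u\|\le\tfrac12|A|^{1/2}(1-\phi^2/2)^\tau\le\tfrac18.\tag{6}$$

Put $\sigma_0=\rho_t(\cdot\mid A)$, and $\sigma_h=\sigma_{h-1}P_{\rho_{t+h}}$ for $1\le h\le L$. When two laws are conditioned on a set, their distance is at most the original distance divided by the larger of the two masses of that set. Thus $\|\sigma_0-u\|\le\eta/\alpha$, and the same bound follows for every $\sigma_h$.

Selection maps $\rho_t$ to a law within $(1-\alpha)^\ell\le\eta/4$ of $\sigma_0$. Adding the defects gives, for $0\le h\le L$,
$$\|\rho_{t+1+h}-\sigma_h\|\le\frac\eta2,\qquad \|\rho_{t+1+h}-u\|\le\frac{2\eta}\alpha=\frac1{8\kappa\tau}.\tag{7}$$
So each row of each matrix $P_{\rho_{t+h}}$, $1\le h\le L$, is within $1/(8\tau)$ of the same row of $P_u$. By (6), a product of $\tau$ such matrices has all rows indexed by $A$ within $1/4$ of $u$. It therefore at least halves the distance between any two laws on $A$.

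Hence $\|\sigma_L-u\|\le\eta/2$, and (7) completes the induction. □

**THEOREM 3.** *Suppose that every sublevel set $A\supsetneq B$ has conductance $\phi$, and that the next smaller sublevel set has at least $4\alpha|A|$ points. Let $\mathcal U$ be any family of subsets of $S$ that includes the sublevel sets. If*
$$m\ge\big(6kJ(L+1)b/a\big)^2,$$
*then, with probability at least $1-|\mathcal U|e^{-am/2}$, Algorithm 2 has $A_{j^*}\subseteq B$ for some $j^*\le J$, and*
$$|\hat X_{t_j}(U)-u_{A_j}(U)|<\alpha\qquad\text{for all }U\in\mathcal U\text{ and }j<j^*.\tag{8}$$

*Proof.* Suppose that $A_j\supsetneq B$ and that (8) holds at stage $j$. Let $A'$ be the largest sublevel set with $B\subseteq A'$ and $|A'|\le|A_j|/2$, or let $A'=B$ if there is none. By the size hypothesis, $|A'|\ge2\alpha|A_j|$. Then (8) gives $A_{j+1}\subseteq A'$. So $B$ is reached within $J$ stages, unless (8) first fails at some stage $j<J$ with $A_j\supsetneq B$.

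Such a failure is described by $j$, the nested sets $A_1,\dots,A_j$, a set $U$ and a sign. There are at most $2|\mathcal U|e^{Jb}$ descriptions. For each one, the empirical trajectory satisfies the linear inequalities
$$\rho_{t_{i-1}}(A_i)\ge\alpha\quad(1\le i\le j),\qquad\pm\big(\rho_{t_j}(U)-u_{A_j}(U)\big)\ge\alpha.$$
Since $\eta<\alpha$, Lemma 3 shows that every trajectory satisfying them has cost greater than $a$. Theorem 1 and the remark after it bound the failure probability by
$$2|\mathcal U|\exp\big(Jb-am+2kJ(L+1)b\sqrt m\big)\le|\mathcal U|e^{-am/2}.\qquad\square$$

Property (8) takes the place of the rank assumption in [3]. Suppose that $S$ affinely spans $\mathbb R^n$, and let $\mathcal U$ also contain the at most $|S|^n$ hyperplane sections spanned by points of $S$. Then (8) forces full affine rank at the end of stage $j$, provided that no hyperplane holds more than a fraction $1-\alpha$ of $A_j$.

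### 5.2. A MODIFICATION FOR MULTIMODAL FUNCTIONS

Selection can amplify a perturbation that is placed in an isolated local minimum. This is why Theorem 3 needs conductance on whole sublevel sets. To allow other minima, we keep every member and guide the moves by charges. The charges resemble the weights of diffusive nested sampling [6], and their doubling follows the reweighting idea of [7].

ALGORITHM 3. Search with charges

```
draw m independent uniform points;  q ← 1 on S;  R_0 ← S
for e = 1 to N do
    repeat L times:
        record the population
        each member x draws κ partners, proposes x' by Q,
        and moves with probability min{1, q(x')/q(x)}
    R ← the smallest sublevel set that holds at least a fraction α
        of the mL points recorded in this stage
    R_e ← R ∩ R_{e-1};  double q on R_e
end for
```

We assume that there are sublevel sets $S=A_0\supseteq\dots\supseteq A_J=B\neq S$, and sets $S=C_0\supseteq\dots\supseteq C_J$, such that for $1\le j\le J$
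$$C_j\subseteq A_j,\qquad |A_{j-1}|\le K|C_j|,\qquad C_{j-1}\text{ has conductance }\phi.\tag{9}$$
The algorithm does not know these sets. Nothing is assumed about the shape of $A_j\setminus C_j$. In this subsection the parameters are
$$\xi=\frac\phi{2\kappa},\qquad\alpha=\frac{\xi}{128KJ},\qquad\theta=\frac{\phi\xi}{8KJ},\qquad\omega=\theta^2\Big(\frac\alpha{8K}\Big)^{\kappa+1},$$
$$L=\lceil3/\omega\rceil,\qquad N=\lceil\log_2|S|\rceil+1,\qquad T=NL,\qquad a=\frac{\alpha^2}{4(T+1)}.$$

**THEOREM 4.** *Assume* (9), *and let $m\ge(6(\kappa+1)Tb/a)^2$. Then Algorithm 3 misses $B$ with probability at most $e^{-am/2}$. For fixed $\kappa$, this bound on $m$ and the number $T$ of iterations are polynomial in $K$, $J$, $1/\phi$ and $b$.*

*Proof.* If the run misses $B$, then every $R_e$ strictly contains $B$. Fix one of the at most $|S|^N$ nested sequences with this property. Let $\bar\rho_e$ denote the average of a trajectory over the recording times of stage $e$. The empirical trajectory satisfies the linear inequalities
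$$\bar\rho_e(R_e)\ge\alpha\ \text{ if }R_e\ne R_{e-1},\qquad \bar\rho_e(A)\le\alpha\ \text{ for sublevel sets }A\subsetneq R_e.\tag{10}$$
We show that (10) forces $\sum_td_t>\alpha/2$. Then the cost is at least $a$, and the claim follows from Theorem 1 by summing over the sequences. Suppose instead that $\sum_td_t\le\alpha/2$.

*Step 1: removing the perturbations.* Let $P_t$ be the transition matrix of one member at time $t$, with partners drawn from $\rho_t$. It is lazy and reversible with respect to $q\mu$, where $q$ is the current charge. Define pointwise
$$\sigma_0=\min\{\rho_0,\mu\},\qquad\sigma_{t+1}=\min\{\rho_{t+1},\sigma_tP_t\},\qquad h_t=\sigma_t/(q\mu).$$
Forming $\sigma_t$ loses mass at most $d_t$. Hence $\sigma_t\le\rho_t$ and $\sigma_t(S)\ge1-\alpha/2$. By reversibility, and because charges never decrease, $0\le h_t\le1$.

Put
$$\mathcal E_t=\tfrac12\sum_{x,x'}\mu(x)\min\{q(x),q(x')\}\,Q_{\rho_t}(x,x')\,\big(h_t(x)-h_t(x')\big)^2.$$
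The spectrum of $P_t$ lies in $[0,1]$. So the quantity $\sum_x\sigma_t(x)^2/(q(x)\mu(x))$ falls by at least $\mathcal E_t$ from time $t$ to time $t+1$. It starts at a value at most one, and therefore
$$\sum_t\mathcal E_t\le1.\tag{11}$$

*Step 2: bounding the charges.* Let $n_j$ be the first stage $e\ge1$ with $R_e\subseteq A_j$, or $\infty$ if there is none. In stage $e$, the charge is at least $2^{\min(e,n_j)-1}$ on $A_j$, and at most that number outside $A_j$. When $n_j$ is finite, (10) and Step 1 give
$$2^{n_j-1}\mu(A_j)\ge\alpha/2.\tag{12}$$

Let $\bar n_j\le N$ be the least $e\ge1$ with $2^{e-1}\mu(C_j)\ge16\alpha$. Since $n_0=\bar n_0=1$ and $n_J=\infty$, there is a least $j\ge1$ with $n_j>\bar n_j$. From now on consider stage $e=\bar n_j$. By the minimality of $j$,
$$\sum_xq(x)\mu(x)-1\ \le\ \sum_{i=1}^j(2^{\bar n_i-1}-1)\mu(A_{i-1})\ \le\ 32\alpha KJ.$$
It follows that $\sum_x(1-h_t(x))\mu(x)\le32\alpha KJ+\alpha/2\le\xi/2$. Thus
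$$u_{C_0}\{h_t<1/2\}\le\xi.\tag{13}$$
Moreover, (9), (12) and the choice of $e$ give, for $0\le i<j$,
$$q\mu\ge\frac\alpha{2K}\,u_{C_i}\quad\text{on }C_i.\tag{14}$$

*Step 3: contradicting* (11). By (10), at least half of the recording times of the stage have $\rho_t(A_j)\le2\alpha$. Fix such a time. The mean of $h_t$ on $C_j$ is at most $1/8$, so $u_{C_j}\{h_t<1/4\}\ge1/2>\xi$.

Put $v_i=1/2-i/(4J)$. By (13), the first index $i$ with $u_{C_i}\{h_t<v_i\}>\xi$ satisfies $1\le i\le j$. Write $C=C_{i-1}$. For every $v\in[v_i,v_{i-1}]$, the set $U=C\cap\{h_t<v\}$ has $\xi/K\le u_C(U)\le\xi$.

Draw $x$ and $\kappa$ partners independently from $u_C$, and let $x'$ be the proposed point. By (5),
$$P\{x\in U,\ x'\in C\setminus U,\ \text{no partner lies in }U\}\ \ge\ u_C(U)(\phi-\kappa\xi)\ \ge\ \frac{\phi\xi}{2K}.$$
Let $F$ be the event that $x'\in C$ and that $h_t\ge1/4$ at every partner. Integration over $v$ gives $\mathbb E[\,|h_t(x')-h_t(x)|\,1_F]\ge\theta$.

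By (14), $\rho_t\ge\alpha u_C/(8K)$ at the points of $C$ where $h_t\ge1/4$. Using (14) once more, together with the Cauchy–Schwarz inequality, we obtain $\mathcal E_t\ge\omega$. This holds at $L/2$ or more times, which contradicts (11). □

### 5.3. GENERAL CONVEX CONSTRAINTS

Let $S$ be the set of cells of side $2^{-w}$ in $[0,1]^n$, and put $\beta=2^{-1/n}$. We use one partner. Draw $x$ and $y$ uniformly from the cells of the member and of its partner, and propose the cell that contains
$$x'=\begin{cases}y+\beta(x-y)&\text{with probability }1/6\quad\text{(attraction)},\\ y+\beta^{-1}(x-y)&\text{with probability }1/3\quad\text{(repulsion)},\\ x&\text{with probability }1/2.\end{cases}\tag{15}$$
A proposal outside the cube is replaced by $x$. This is a two-valued form of the stretch move [12].

For fixed $y$, the attraction map $M$ halves volumes. The flow of volume from a set $W$ to a disjoint set $W'$ is therefore
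$$\tfrac13\big[\operatorname{vol}(MW\cap W')+\operatorname{vol}(W\cap MW')\big],$$
which is symmetric in $W$ and $W'$. So (15) defines a move.

We need the following isoperimetric inequality [11, 14]. Let a convex body of diameter one in some norm be partitioned into measurable sets $\Omega_1,\Omega_2,\Omega_3$, with $\Omega_1$ and $\Omega_2$ at distance at least $d$ in that norm. Then
$$\operatorname{vol}\Omega_3\ge d\min\{\operatorname{vol}\Omega_1,\operatorname{vol}\Omega_2\}.\tag{16}$$

**PROPOSITION 2.** *Let $\tilde A$ be the union of the cells in $A$. Suppose that, after a translation, $\Omega\subseteq\tilde A\subseteq(1+\frac1{8n^2})\Omega$ for a convex body $\Omega\ni0$. Then $A$ has conductance $1/(2810n^2)$ for the move* (15).

*Proof.* Consider (15) on $\tilde A$, with $y$ uniform on $\tilde A$ and with exits rejected. Let $F(W,W')$ be the flow of volume from $W$ to $W'$ in one step. It is symmetric.

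Put $\lambda=1-\beta\ge1/(2n)$, and let $\nu_x$ be the uniform law on $\beta x+\lambda\Omega$. Since $\operatorname{vol}\Omega\ge\frac78\operatorname{vol}\tilde A$, the proposal law at $x$ is at least $\nu_x/7$.

First let $U\subseteq\Omega$, and let $v$ be the smaller of the volumes of $U$ and $\Omega\setminus U$. Define
$$\Omega_1=\{x\in U:\nu_x(U)>3/4\},\qquad\Omega_2=\{x\in\Omega\setminus U:\nu_x(U)<1/4\},$$
and let $\Omega_3$ be the rest of $\Omega$. Use the norm whose unit ball is $\Omega-\Omega$. For $z,z'\in\Omega$ and $0\le s\le1$,
$$\Omega\cap\big(\Omega+s(z-z')\big)\supseteq(1-s)\Omega+sz.$$
Hence points at distance at most $1/(4n^2)$ satisfy $\|\nu_x-\nu_{x'}\|\le1-(1-\frac1{2n})^n\le\frac12$. So (16) applies with $d=1/(4n^2)$.

Both $\Omega_1$ and $\Omega_2$ have volume at least $v-\operatorname{vol}\Omega_3$, and it follows that $\operatorname{vol}\Omega_3\ge v/(5n^2)$. Each point of $\Omega_3$ crosses between $U$ and $\Omega\setminus U$ with probability at least $1/28$. Therefore
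$$F(U,\Omega\setminus U)\ge v/(280n^2).\tag{17}$$

Next, attraction of any $x\in\tilde A$ to a partner in $(1-\frac1{4n})\Omega$ ends in $\Omega$. Such a step has probability at least $\frac17\cdot\frac34>\frac1{10}$. For a partition $\tilde A=W\cup W'$ we obtain
$$\tfrac1{10}\operatorname{vol}W\le F(W,\Omega)\le\operatorname{vol}(W\cap\Omega)+F(W,W'),$$
and the same holds with $W$ and $W'$ exchanged. Applying (17) to $U=W\cap\Omega$ gives
$$\min\{\operatorname{vol}W,\operatorname{vol}W'\}\le2810n^2F(W,W').$$
For unions of cells this is (5). □

**COROLLARY 1.** *Consider the minimization of a convex function $g$ on $[0,1]^n$ subject to a convex constraint $c(x)\le0$. Suppose that the feasible $\varepsilon$-optimal points include a Euclidean ball of known radius $r_0$, and take $w=\lceil\log_2(17n^{5/2}/r_0)\rceil$. With the move* (15), *$\alpha=1/8$ and the least $m$ allowed by Theorem 3, Algorithm 2 finds such a point with probability at least $1-2^{-\sqrt m}$. The number of evaluations is polynomial in $n$ and $\log(1/r_0)$.*

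*Proof.* Order the cells lexicographically by the value of $(\max\{c,0\},g)$ at their centers, breaking the remaining ties in any fixed way. Let $f$ be the rank in this order. Let $B$ consist of the cells whose centers are feasible and $\varepsilon$-optimal. It is a sublevel set, and we may assume $B\ne S$. The size hypothesis of Theorem 3 holds because $f$ is injective.

Let $A\supsetneq B$ be a sublevel set. The points of the cube whose pair of values is strictly smaller than that of the last center in $A$ form a convex set. This set contains the given ball, and by convexity its closure $\Omega'$ contains every center in $A$.

Place the origin at the center of the ball, and put $\zeta=\sqrt n\,2^{-w}/r_0\le1/(17n^2)$. Each cell has diameter $\zeta r_0$, so
$$(1-\zeta)\Omega'\subseteq\tilde A\subseteq(1+\zeta)\Omega'.$$
Since $(1+\zeta)/(1-\zeta)\le1+1/(8n^2)$, Proposition 2 applies. Now use Theorem 3, with $\mathcal U$ the family of sublevel sets. Here $J\le nw$, $|\mathcal U|\le e^b$ and $am/2\ge2b\sqrt m$. □

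Polynomial random search methods for convex programs are well known [2]. Corollary 1 shows that attraction, repulsion and selection suffice, with no separate procedure to maintain the shape or the rank of the population.

### 5.4. A DISCRETE COUNTERPART

Let $S$ be a finite abelian group. Attraction to $y$ and equal repulsion from $z$ displace $x$ by $(y-x)-(z-x)=y-z$. We propose $x+(y-z)$ and $x-(y-z)$ with probability $1/4$ each, and $x$ otherwise. This is a move with two partners, of the kind used in [23].

**PROPOSITION 3.** *Suppose that $|A+A|\le M|A|$, and that for every $x\in A$ at least $|A|^2/M$ pairs $(y,z)\in A^2$ satisfy $x+y-z\in A$. Then $A$ has conductance $1/(32M^2)$.*

*Proof.* Let $U\subset A$ have relative size $v\in(0,1/2]$. For each $x$, at most a fraction $v$ of the pairs have $x+y-z\in U$. So if $v\le1/(2M)$, every point of $U$ moves to $A\setminus U$ with probability at least $1/(8M)$.

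Otherwise, count the solutions of $x+y=z+x'$ with $x,z\in U$ and $y,x'\in A\setminus U$. By the Cauchy–Schwarz inequality there are at least $|U|^2|A\setminus U|^2/|A+A|$ of them. A uniform point of $U$ therefore moves to $A\setminus U$ with probability at least $v(1-v)^2/(4M)\ge1/(32M^2)$. □

Cosets of subgroups satisfy the hypothesis with $M=1$. For example, let $-f(x)$ count the leading equations that $x\in\mathbb Z_2^n$ satisfies in an unknown nonsingular linear system. By Theorem 3, Algorithm 2 finds the solution with high probability, using a number of comparisons polynomial in $n$.

## 6. Conclusion

On a finite search space, a method with few parents per point needs only a polynomial population to reach a target that its infinite population model reaches stably. Diversity then does not have to be assumed, or tracked through the history of a run. It is enough to study a deterministic recursion with small errors. For the attraction–repulsion methods considered here, that study reduces to a conductance estimate for an ordinary Markov chain.

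Three questions remain open. The necessary dependence of $m$ on $b=\ln|S|$ lies between nearly linear and quadratic. It is not known whether a stronger form of stability makes the required population independent of $T$. Finally, Theorem 1 gives no information when each member interacts with all others, as it does in the electromagnetism-like method.
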